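# Cross-Sectional Identification in Stationary Time Series: Spectral Screening and Typical Recovery of Sparse Nonparametric Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence at one time slice of a stationary process reveals at most which variables share an ancestor. We show that the law of the slice typically reveals much more. We consider first-order dynamic Bayesian networks with values in $[0,1]$, self-loops, no instantaneous effects, and positive $C^r$ transition densities of arbitrary functional form. Typicality is meant in the sense of Baire category.

First, stationarity forces inequalities between singular values of marginal densities. We give a graphical criterion for them that is sound and typically complete. It follows that a typical snapshot law determines the parents of every variable that shares an ancestor, but no parent, with another variable. Cycles are allowed. Given a bound on the $L^2$ norms of the transition densities, these parents are determined on an open dense set of models, and for $r\ge1$ they can be estimated consistently.

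Second, suppose that all variables have a common ancestor and that the graph meets an explicit sparsity condition. It suffices that the product of the largest in-degree and out-degree is less than half the number of variables. Then a typical snapshot law determines the whole graph and every transition density: no other typical model, on any graph over the same variables, has that law.

**Keywords:** Summary graphs, Dynamic Bayesian networks, Cross section data, Causal discovery, Nonparametric identifiability, Typicality

## 1. Introduction

Many dynamical systems can be measured only once per unit. The data are then samples from a *snapshot*, the marginal law of one time slice. The object of interest is still the dynamics: which variables drive which, and how.

The conditional independences (CI) of a snapshot are well understood. Niemiro and Rajkowski (2023) proved that c-separation in the summary graph implies CI. Drazkowski (2026) proved that the rule is complete and that it encodes exactly the *trek graph*, which joins variables with a common ancestor. For causal discovery this is bad news. If one variable is an ancestor of all others, no c-separation holds. Drazkowski concludes that edges cannot be oriented without further information.

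We ask whether the snapshot itself contains this information when no functional form is assumed. For static Bayesian networks the corresponding answer is no. Markov equivalent DAGs parametrize the same positive smooth densities, so even typical models cannot be told apart. For stationary time series the answer is different, because the law of the causes at time $t-1$ equals the law of the effects at time $t$. The input and the output of the unknown mechanism are both observed.

**Main results** We answer two questions for first-order processes with positive $C^r$ transition densities, under the standing assumptions of Section 2.

1. *Structure.* Does a snapshot determine the summary graph?

   Call two vertices *cousins* if they have a common ancestor but no common parent. We introduce *spectral screening*, a property of the snapshot law, and prove a sound and typically complete graphical criterion for it. On every graph, a typical snapshot determines the parents of each vertex that has a cousin. The criterion can also certify that a pair of variables has no hidden parent. (Section 3)

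2. *Mechanisms.* Does a snapshot determine the transition densities?

   It typically does on *wide* graphs (Definition 6). These include directed paths on at least five vertices, directed cycles on at least six, and all rooted graphs on $n$ vertices with in- and out-degrees below $\sqrt{n/2}$. Uniqueness holds among typical models on all graphs, and among all square-integrable models on the true graph. (Section 4)

As in the nonparametric results of Boeken et al. (2024), typicality is topological. We prove neither a measure-theoretic version nor finite-sample rates. Appendix A discusses the assumptions, Appendix B contains analytic tools, and Appendices C and D contain the proofs.

## 2. Setting

**Summary graphs** Let $\mathcal G$ be a directed graph on a set $\mathcal V$ of $n$ vertices, with a self-loop at every vertex. Cycles and reciprocal edges are allowed. Each $v$ belongs to its own parent set $\mathrm{pa}(v)$ and ancestor set $\mathrm{An}(v)$. Both notations extend to sets by taking unions. We call $\mathcal G$ *rooted* if some vertex is an ancestor of all vertices.

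**Definition 1 (Siblings and cousins)** *Two vertices are* related *if they have a common ancestor, and* siblings *if they have a common parent. They are* cousins *if they are related but not siblings. We write $\mathrm{sib}(v)$ for the set of siblings of $v$.*

Distinct related vertices are the neighbours in the trek graph. Because of the self-loops, adjacent vertices are siblings and $\mathrm{pa}(v)\subseteq\mathrm{sib}(v)$.

**Models** Each variable takes values in $[0,1]$, with Lebesgue measure. A *model* on $\mathcal G$ is a family $K=(K_v)_{v\in\mathcal V}$ of square-integrable functions $K_v(y\mid x_{\mathrm{pa}(v)})\ge0$ that integrate to one in $y$. It acts on densities by

$$(qP)(y)=\int q(x)\prod_{v\in\mathcal V}K_v(y_v\mid x_{\mathrm{pa}(v)})\,dx. \tag{1}$$

We say that $K$ *explains* a density $p$ if $pP=p$. We write $p_S$ for the marginal on $S\subseteq\mathcal V$, and $(K_vg)(x)=\int g(y)K_v(y\mid x)\,dy$. Mechanisms on different graphs are compared as functions on $[0,1]\times[0,1]^{\mathcal V}$, up to null sets.

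**Standing assumptions** As in Drazkowski (2026), the process is strictly stationary, time-homogeneous and Markov of order one, with self-loops and without instantaneous effects.

Fix $r\in\{0,1,\dots,\infty\}$. The true model lies in the set $\Theta_{\mathcal G}$ of models whose $K_v$ are strictly positive and $C^r$. With the $C^r$ topology this is a Baire space, being open in a closed affine subspace of a Fréchet space. Every $K\in\Theta_{\mathcal G}$ has a unique snapshot density $p_K$, which is positive and $C^r$ (Lemma 11).

A property is *typical* if it holds on a *residual* set, that is, on a set containing a countable intersection of open dense subsets of $\Theta_{\mathcal G}$.

### 2.1. Spectral screening

Let $p$ be a bounded density. For disjoint $A,B\subseteq\mathcal V$, let $s_1(A;B)\ge s_2(A;B)\ge\cdots$ be the singular values of the integral operator with kernel $p_{A\cup B}(x_A,x_B)$.

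**Definition 2 (Spectral screening)** *Let $A\ni u$ and $B\ni v$ be disjoint. The pair $(A,B)$* screens $(u,v)$ at level $M$ *if*

$$s_{3k}(u;v)\le \frac Mk\,s_k(A;B)\qquad\text{for all }k\ge1. \tag{2}$$

*It* screens $(u,v)$ *if this holds for some finite $M$.*

Thus screening says that, at fine scales, the dependence between $X_u$ and $X_v$ is much weaker than that between $X_A$ and $X_B$.

### 2.2. Related work

Cross-sectional CI was characterized by Niemiro and Rajkowski (2023) and Drazkowski (2026) in discrete time, and by Boege et al. (2025) for diffusions. Boeken et al. (2024) showed that faithfulness is topologically typical in static nonparametric networks, and deduced consistent recovery of the Markov equivalence class on an open dense set. Corollary 5 is modelled on their result.

Identification beyond CI has mostly been studied for linear dynamics. See Young et al. (2019) and Recke et al. (2026) for discrete time, and Dettling et al. (2023), Améndola et al. (2025) and Recke and Hansen (2026) for continuous time. The closest nonparametric results are by Schwank and Drton (2026a,b). They identify the drift of a diffusion with known diffusivity and known graph. The graph must be acyclic or, under a convexity condition on the density, free of 2-cycles. Their results need no typicality assumption. Ours need one, but the graph is unknown and the entire conditional law of each variable is free.

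Several of our tools have precedents. The data-processing inequality for singular values is known (Kang and Ulukus, 2011; Calmon et al., 2014), and our soundness proof is a variant of it. Information inequalities have been used for causal structure by Chaves et al. (2014), and rank constraints by Sullivant et al. (2010). Lemma 9 borrows the idea of three conditionally independent views (Allman et al., 2009). Lemma 10 is in the spirit of generic completeness (Andrews, 2017), and Lemma 12 is a relative of the smooth Hobby–Rice theorem (Lazarev and Lieb, 2013). Our perturbations use the parity device familiar from secret sharing.

## 3. Identification of the summary graph

We first relate screening to the graph and then recover parent sets from it. The proofs are in Appendix C.

### 3.1. Soundness and completeness

**Theorem 3 (Soundness and completeness of screening)** *Let $\mathcal G$ be any summary graph with self-loops. Below, $A\ni u$ and $B\ni v$ are disjoint.*

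1. Soundness. *Suppose that a model $K$ on $\mathcal G$ explains a bounded density $p$. If $\mathrm{pa}(u)\subseteq A$ and $\mathrm{pa}(v)\subseteq B$, then $(A,B)$ screens $(u,v)$ at level $\|K_u\|_2\|K_v\|_2$.*

2. Completeness. *For every $M\ge1$ there is an open dense set $\mathcal O_{\mathcal G,M}\subseteq\Theta_{\mathcal G}$ with the following property. If $K\in\mathcal O_{\mathcal G,M}$, the vertices $u,v$ are related, and $(A,B)$ screens $(u,v)$ at level $M$ under $p_K$, then*
   - (a) *$u$ and $v$ are cousins;*
   - (b) *$\mathrm{pa}(u)\cup\mathrm{pa}(v)\subseteq A\cup B$;*
   - (c) *if $A\subseteq\mathrm{sib}(u)$ and $B\subseteq\mathrm{sib}(v)$, then $\mathrm{pa}(u)\subseteq A$ and $\mathrm{pa}(v)\subseteq B$.*

**Proof idea.** Siblings can create dependence by reading a common parent. Cousins can only inherit dependence from their parent sets, and square-integrable mechanisms damp it at fine scales. This gives soundness.

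For completeness we add a small perturbation that carries many copies of a signal through the space-time graph to $u$ and $v$. On the way, each signal is a product of mean-zero factors held by several vertices. It disappears from every marginal that omits one of them. If a parent outside $A\cup B$ holds a factor until the last step, then $(A,B)$ sees the signal only on arrival. No damping is visible, and (2) fails.

### 3.2. Recovering parent sets

Let $\mathcal O_{\mathcal G}=\bigcap_{M\in\mathbb N}\mathcal O_{\mathcal G,M}$. This set is residual.

**Corollary 4 (Reading the graph from a snapshot)** *Let $K\in\mathcal O_{\mathcal G}$ and $u\ne v$.*

1. *A set $S\ni u,v$ can be split into a pair that screens $(u,v)$ if and only if $u,v$ are unrelated, or they are cousins and $\mathrm{pa}(u)\cup\mathrm{pa}(v)\subseteq S$.*
2. *The set $\{u,v\}$ can be so split if and only if $u,v$ are unrelated. The set $\mathcal V$ can be so split if and only if $u,v$ are not siblings.*
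3. *If $u,v$ are cousins, then $(\mathrm{pa}(u),\mathrm{pa}(v))$ is the least screening pair with $A\subseteq\mathrm{sib}(u)$ and $B\subseteq\mathrm{sib}(v)$.*

*Hence $p_K$ determines the trek graph, the sibling relation, and the parents of every vertex that has a cousin. If all vertices have cousins, it determines $\mathcal G$. The same statements hold for screening at level $M$ when $K\in\mathcal O_{\mathcal G,M}$ and $\max_v\|K_v\|_2^2\le M$.*

Part 1 uses only the marginal on $S$, so it applies when other variables are hidden. For typical $K$, two dependent observed variables are screened by observed sets exactly when they are cousins and all their parents are observed.

**Corollary 5 (Consistency)** *Let $r\ge1$ and fix $M>1$. There is an estimator, using only $M$ and independent snapshots, with the following property. For every $\mathcal G$, and every $K$ in an open dense subset of $\{K\in\Theta_{\mathcal G}:\max_v\|K_v\|_2^2<M\}$, it returns the vertices that have cousins, together with their parent sets, with probability tending to one.*

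## 4. Identification of the mechanisms

We now recover the transition densities. Primes refer to a competing model on the same vertex set. Kinship terms refer to $\mathcal G$ unless stated otherwise. The proofs are in Appendix D.

**Definition 6 (Wide graph)** *A summary graph is* wide *if it is rooted, it has three vertices that are pairwise cousins, and every vertex has a child, possibly itself, that has a cousin.*

Let $d_{\rm in}$ and $d_{\rm out}$ be the largest in- and out-degree, counting self-loops. Then $|\mathrm{sib}(v)|\le d_{\rm in}d_{\rm out}$. If this is below $n/2$, no two sibling sets cover $\mathcal V$. Hence every rooted graph with $d_{\rm in}d_{\rm out}<n/2$ is wide.

**Theorem 7 (Identification of the mechanisms)** *For every $\mathcal G$ there is a residual set $\mathcal R_{\mathcal G}\subseteq\mathcal O_{\mathcal G}$ with the following property. Let $K\in\mathcal R_{\mathcal G}$, and let $K'$ be any model, on any summary graph $\mathcal G'$, that explains $p_K$.*

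1. Minimality. *Siblings in $\mathcal G$ are siblings in $\mathcal G'$. If $\mathcal G'$ has no further sibling pairs, then $\mathrm{pa}(v)\subseteq\mathrm{pa}'(v)$ for every $v$ that has a cousin.*

*Suppose in addition that $\mathrm{pa}'(v)=\mathrm{pa}(v)$ for every $v$ that has a cousin.*

2. One mechanism. *Let $u,w$ be cousins, let $v$ be a sibling of neither, and let every parent of $v$ be related to $u$. Then $K'_v=K_v$.*
3. All mechanisms. *If $\mathcal G$ is wide, then $K'_v=K_v$ for all $v$.*

The competitor need not be smooth, positive or typical. If it is typical, the additional hypothesis holds automatically.

**Corollary 8 (One snapshot determines typical dynamics on a wide graph)** *Let $\mathcal G$ be wide and let $\mathcal G'$ be any summary graph on $\mathcal V$. If $K\in\mathcal R_{\mathcal G}$, $K'\in\mathcal R_{\mathcal G'}$ and $p_K=p_{K'}$, then $\mathcal G'=\mathcal G$ and $K'=K$.*

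In this case the snapshot determines the law of the whole trajectory, and the outcome of every intervention that replaces some of the mechanisms.

**Proof idea.** Fine-scale dependence between cousins $u,w$ must be inherited from the previous time step. It can therefore act as a label that survives one step. We arrange for the label to carry a chosen weighting of the law of $X_{\mathrm{pa}(v)}$. The snapshot contains the label both before and after the step, so it shows what $K_v$ does to the weighted law. Varying the weight identifies $K_v$. A known mechanism then serves as a measurement of the past, from which we identify the others.

### 4.1. Supporting results

The first lemma extracts a joint law at two different times from the snapshot.

**Lemma 9 (A lagged law is determined)** *Let $u,w$ be cousins and let $v$ be a sibling of neither. Let $A,B,C$ be the parent sets of $u,v,w$. For typical $K$, with $p=p_K$, the following holds. If square-integrable transition densities $K'_u,K'_v,K'_w$ satisfy*

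$$p_{\{u,v,w\}}(y)=\int p(x)\,K'_u(y_u\mid x_A)\,K'_v(y_v\mid x_B)\,K'_w(y_w\mid x_C)\,dx, \tag{3}$$

*then $K'_v$ and $K_v$ give the same law of $(X_u(t-1),X_v(t))$. That is, for all polynomials $\chi,g$,*

$$\Delta:=\int p(x)\,\chi(x_u)\,(K'_vg-K_vg)(x_B)\,dx=0.$$

The second lemma converts such laws into mechanisms.

**Lemma 10 (Typical injectivity)** *For typical $K$ and every vertex $u$:*

1. *The functions $K_ug$, with $g$ a polynomial, are uniformly dense in $C([0,1]^{\mathrm{pa}(u)})$.*
2. *Let $U$ be the set of other vertices related to $u$. If $h\in L^2([0,1]^U)$ and $\mathbb E[h(X_U)\mid X_u]=0$ under $p_K$, then $h=0$.*

### 4.2. Examples

**Example 1 (Chains, forks and cycles)** The graphs $a\to b\to c$, $a\leftarrow b\leftarrow c$ and $a\leftarrow b\to c$ are c-equivalent. They are also Markov equivalent as static DAGs. Typical snapshots distinguish all three:

- In the first, $(\{a\},\{b,c\})$ screens $(a,c)$ and $(\{a,b\},\{c\})$ does not.
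- In the second, these two answers are exchanged.
- In the fork, nothing screens $(a,c)$.

A directed cycle and its orientation are typically determined when $n\ge4$. Its mechanisms are also typically determined when $n\ge6$.

**Example 2 (A graph condition is necessary)** Suppose that every child of some vertex $j$ has all of $\mathcal V$ as its parent set. Let $\tau$ fix the coordinates other than $x_j$, and move $x_j$ from its conditional quantile $\alpha$ under $p_K$ to the quantile $1-\alpha$. This is a $C^r$ involution that preserves $p_K$. It depends continuously on $K$, by Lemma 11 and the implicit function theorem (by monotonicity if $r=0$).

The rule $\widetilde K_v(y\mid x)=K_v(y\mid\tau x)$ therefore defines a continuous involution of $\Theta_{\mathcal G}$ that preserves the snapshot. Typically $\widetilde K\ne K$, since otherwise every $K_jg$ would be $\tau$-invariant, contrary to Lemma 10(1). So every residual set contains two distinct models with the same snapshot. Adding such a vertex as a sink to a wide graph shows that the last condition of Definition 6 cannot be dropped.

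## 5. Conclusions

The trek graph is the limit of what snapshot CI can reveal, but the snapshot law typically reveals more. For first-order dynamics with positive $C^r$ transition densities, a topologically typical snapshot determines the direct causes of every vertex with a cousin. On wide graphs it determines the entire dynamics among typical models. No functional form or acyclicity is assumed.

Three questions remain open. We do not know whether the conclusions hold almost surely under natural priors. We have not determined exactly what is identifiable at vertices without cousins. Finally, finite-sample guarantees would require a quantitative form of completeness.

## Appendix A. Further discussion

### A.1. Why must competing models have densities?

The frozen process $X(t)=X(t-1)$ preserves every law and uses only self-loops, so some noise must be required. Square-integrability supplies the factor $1/k$ in (2).

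### A.2. Can the mechanisms be identified on an open dense set?

No. Every nonempty open set contains a polynomial model (Appendix B). Add $\varepsilon(y-\tfrac12)c(x_v)$ to its $K_v$, where $c\neq0$ is a polynomial orthogonal to all polynomials up to a sufficiently high degree. By (1), the snapshot is unchanged.

### A.3. What is the role of order one and of the absence of instantaneous effects?

Both are used for soundness. The absence of instantaneous effects makes $X_u(t)$ and $X_v(t)$ independent given the past. Order one puts the relevant past in a single slice, whose law is the observed snapshot. We make no claim without these assumptions.

## Appendix B. Background and notation

**Singular values** We identify a square-integrable kernel with its integral operator. Compact operators satisfy
$$s_{i+j-1}(E+F)\le s_i(E)+s_j(F),\qquad s_{i+j-1}(EF)\le s_i(E)s_j(F),$$
and $\sum_k s_k(E)^2=\|E\|_2^2$ for kernels (Gohberg and Krein, 1969). In particular $s_k(E)\le\|E\|_2/\sqrt k$. We use three consequences:

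$$|s_k(E)-s_k(F)|\le\|E-F\|_2, \tag{4}$$

$$s_{3k}(EQF)\le k^{-1}\|E\|_2\|F\|_2\,s_k(Q), \tag{5}$$

$$\operatorname{rank}R<k\ \Longrightarrow\ s_k(R+E)\le\|E\|_{\rm op}\ \text{ and }\ s_{3k}(R+E)\ge s_{4k}(E). \tag{6}$$

**Polynomial models** Models with polynomial $K_v$ are dense in $\Theta_{\mathcal G}$. Indeed, approximate $K_v$ in $C^r$ by a polynomial $f$ and replace $f$ by $f+1-\int f\,dy$. By (1), a polynomial model has a polynomial snapshot density. Degrees are always measured in each variable separately.

**Lemma 11 (Stability)** *Let $K\in\Theta_{\mathcal G}$ with $0<a\le\prod_vK_v\le b$. There is a unique stationary density $p_K$, and it is positive and $C^r$. For bounded $q$ with $\int q=1$,*
$$\|q-p_K\|_\infty\le(1+b/a)\,\|qP-q\|_\infty .$$
*The map $K\mapsto p_K$ is continuous into $C^r$.*

**Proof** If $\int d=0$, subtracting $a$ from the transition density gives $\|dP\|_1\le(1-a)\|d\|_1$. The contraction principle yields existence and uniqueness. Positivity and smoothness follow from $p_K=p_KP$.

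For $d=q-p_K$ we have $d=(q-qP)+dP$. Hence $a\|d\|_1\le\|q-qP\|_\infty$ and $\|d\|_\infty\le\|q-qP\|_\infty+b\|d\|_1$, which proves the bound. Taking $q$ to be the snapshot of a nearby model gives continuity in the uniform norm. Differentiating (1) in $y$ gives continuity in $C^r$. ■

The next lemma provides smooth functions that behave like independent random signs when integrated against polynomials.

**Lemma 12 (Smooth signs)** *For every $L$ there are $c_1,c_2,\ldots\in C^\infty[0,1]$ such that, for every polynomial $q$ of degree at most $L$ and all $n_1,\dots,n_l\in\{0,1,2\}$,*
$$\int q\prod_{i=1}^l c_i^{n_i}=\begin{cases}0&\text{if some }n_i=1,\\ \int q&\text{otherwise.}\end{cases}$$

**Proof** We show that for each finite-dimensional space $F\subset C^\infty[0,1]$ there is a smooth $c$ with $\int fc=0$ and $\int fc^2=\int f$ for all $f\in F$. The lemma follows by induction, choosing $c_l$ for the span of the functions $q\prod_{i<l}c_i^{n_i}$.

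Let $\Pi$ be the orthogonal projection onto $F$. For $a,b\in F$ put
$$c(x)=\sqrt2\,(1+a(x))\cos(\lambda x)+b(x),\qquad \Phi_\lambda(a,b)=\big(\tfrac12\Pi(c^2-1),\ \Pi c\big).$$
By the Riemann–Lebesgue lemma, as $\lambda\to\infty$ the map $\Phi_\lambda$ converges uniformly on bounded sets to
$$(a,b)\mapsto\big(a+\tfrac12\Pi(a^2+b^2),\ b\big).$$
The limit differs from the identity by a quadratic term. So for a small closed ball around the origin and large $\lambda$, the map $\mathrm{id}-\Phi_\lambda$ sends the ball into itself. Brouwer's theorem gives a fixed point, which is a zero of $\Phi_\lambda$. ■

## Appendix C. Proofs for Section 3

### C.1. Relays

All our density arguments for snapshots use the following construction.

**Definition 13 (Relay)** *A* relay *consists of nonempty* slices *$S_1,\dots,S_T\subseteq\mathcal V$ and maps $\sigma_t:S_t\to S_{t+1}$, for $t<T$, with $z\in\mathrm{pa}(\sigma_t(z))$. The* components *of a slice are the connected components of the sibling relation restricted to it. We require that $S_1$ has one component and that every component of $S_{t+1}$ meets $\sigma_t(S_t)$.*

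**Lemma 14 (Existence of relays)** *If $S$ induces a connected subgraph of the trek graph, there is a relay whose last slice is $S$ and whose slices all contain $S$.*

**Proof** Take $S_1=\mathrm{An}(S)$. Each $\mathrm{An}(z)$ is connected by edges of $\mathcal G$, hence by the sibling relation. The ancestor sets of related vertices intersect, so $S_1$ has one component.

Let $\sigma$ fix the vertices of $S$ and send every other vertex of $S_1$ to a child at smaller directed distance from $S$. Put $S_{t+1}=\sigma(S_t)$ and stop when $S_t=S$. The maps are onto, so the condition on components holds. ■

Fix a polynomial model $K^0\in\Theta_{\mathcal G}$ with snapshot density $\pi$. A *weighted* relay has, in addition, a polynomial weight $f_{z,t}(y_z,x_{\mathrm{pa}(z)})$ for each $z\in S_t$. It also has a proper subset of $S_T$, possibly empty, of *silent* vertices, for which we require $\int f_{z,T}\,dy_z=0$. Define $\psi_0=\pi$ and

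$$\psi_t(y)=\int\psi_{t-1}(x)\prod_{z\in S_t}f_{z,t}(y_z,x)\prod_{z\notin S_t}K^0_z(y_z\mid x)\,dx,\qquad e_t=|S_1|+\dots+|S_t|-1 . \tag{7}$$

Unless stated otherwise, $f_{z,t}=K^0_z$ and no vertex is silent. As long as these default weights are used, $\psi_t=\pi$.

**Lemma 15 (Snapshot of a perturbed model)** *Consider finitely many weighted relays, indexed by $m$, with repetitions allowed. There are smooth functions $c_{z,t,m}$, one for each non-silent vertex $z$ of each slice, and models $K^{\varepsilon,\eta}\in\Theta_{\mathcal G}$ for small $\varepsilon,\eta>0$, such that:*

1. *$K^{\varepsilon,\eta}\to K^0$ in $C^\infty$ as $(\varepsilon,\eta)\to0$.*
2. *Any two distinct functions $c,c'$ of the family satisfy $\int qc=\int qcc'=0$ and $\int qc^2=\int q$, for every polynomial $q$ of degree at most the largest degree of $\pi$ and the $\psi_{t,m}$.*
3. *Let $W_{t,m}(x)=\prod_zc_{z,t,m}(x_z)$, the product being over the non-silent vertices of slice $t$ of relay $m$. For fixed $\varepsilon$, the snapshot density of $K^{\varepsilon,\eta}$ satisfies, in the uniform norm,*

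$$p=\pi+\eta\sum_m\sum_{t\ge1}\varepsilon^{e_{t,m}}\,\psi_{t,m}W_{t,m}+O(\eta^2). \tag{8}$$

**Proof** *Step 1: construction.* Let $L$ bound the degree of every product of $\pi$ or some $\psi_{t,m}$ with one factor $K^0_z$ or $f_{z,t',m'}$ for each $z$. From Lemma 12 take distinct functions of two kinds:

- a *wire* $c_{z,t,m}$ for each non-silent vertex of each slice;
- a *pad* $c_\omega$ for each pair $\omega$ of distinct siblings in each slice of each relay.

For every pad choose a common parent $i(\omega)$ of its two vertices. Property 2 is immediate from Lemma 12.

For $z$ in slice $t$ of relay $m$ define the *gate*
$$\Gamma_{z,t,m}(y_z,x)=f_{z,t,m}(y_z,x)\;c_{z,t,m}(y_z)\prod_{z':\,\sigma_{t-1}(z')=z}c_{z',t-1,m}(x_{z'})\prod_{\omega\ni z}c_\omega(x_{i(\omega)}).$$
The last product runs over the pads of that slice. The gate *reads* the wires in the first product, which is empty for $t=1$. The factor $c_{z,t,m}(y_z)$ is omitted if $z$ is silent. Every gate depends on $x$ only through $x_{\mathrm{pa}(z)}$ and integrates to zero in $y_z$.

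In the first slice of each relay call one gate the *trigger*. Put
$$K_z^{\varepsilon,\eta}=K^0_z+\eta\sum(\text{triggers at }z)+\varepsilon\sum(\text{other gates at }z).$$
This lies in $\Theta_{\mathcal G}$ for small $\varepsilon,\eta$, and property 1 holds. Let $P$ be its transition operator.

*Step 2: one transition.* Let $(\psi,W)$ be $(\pi,1)$ or some $(\psi_{t,m},W_{t,m})$. Expand the product in $(\psi W)P$. Each term selects a set $\mathcal F$ of gates, at most one per vertex.

Within a term, each wire or pad is evaluated at a single coordinate of $x$, and at most twice. A wire can occur in $W$ and in the one gate that reads it. A pad can occur in its two gates. The remaining dependence on $x$ is polynomial of degree at most $L$. Apply Lemma 12 in each coordinate. The term vanishes unless

- $\mathcal F$ consists of whole components of slices, and
- the wires read by $\mathcal F$ are exactly those in $W$.

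When both conditions hold, all wires and pads evaluated at $x$ can be deleted without changing the integral.

A first slice is one component and contains a trigger. Every component of a later slice reads a wire. Consequently the surviving sets $\mathcal F$ without a trigger are as follows:

- For $W=1$, only $\mathcal F=\varnothing$.
- For $W=W_{t,m}$ with $t$ not last, only the whole slice $t+1$ of relay $m$.
- For $W=W_{t,m}$ with $t$ last, none, since $W$ contains a wire that no gate reads.

For $W=1$, the surviving sets with exactly one trigger are the first slices. By (7),
$$\pi P=\pi+\eta\sum_m\varepsilon^{e_{1,m}}\psi_{1,m}W_{1,m}+O(\eta^2),$$
$$(\varepsilon^{e_{t,m}}\psi_{t,m}W_{t,m})P=\varepsilon^{e_{t+1,m}}\psi_{t+1,m}W_{t+1,m}+O(\eta).$$
The main term in the second line is zero when $t$ is last.

*Step 3: stationarity.* Let $q$ be the right side of (8) without the remainder. Step 2 gives $\|qP-q\|_\infty=O(\eta^2)$, and property 2 gives $\int q=1$. Lemma 11 yields (8). ■

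From now on, $D$ denotes the dimension of the space of polynomials in $n$ variables of degree at most that of $\pi$. A kernel that is a polynomial of this degree in one of its two arguments has rank at most $D$.

### C.2. Main theorem and corollaries

**Proof of Theorem 3** *Soundness.* Integrate $p=pP$ over the coordinates other than $y_u,y_v$:
$$p_{\{u,v\}}(y_u,y_v)=\iint K_u(y_u\mid x_A)\,p_{A\cup B}(x_A,x_B)\,K_v(y_v\mid x_B)\,dx_A\,dx_B.$$
This is a composition of three operators, so (5) gives (2).

*Completeness.* There are finitely many quadruples $(u,v,A,B)$. Fix one for which $u,v$ are related and one of (a), (b), (c) fails. It suffices to show that (2) fails on an open dense set. Openness follows from Lemma 11 and (4). For density, fix a polynomial model $K^0$.

*Step 1: choice of a relay.* We construct a relay with $S_T=\{u,v\}$ such that

$$S_t\subseteq A,\quad\text{or}\quad S_t\subseteq B,\quad\text{or}\quad S_t\not\subseteq A\cup B,\qquad\text{for each }t<T. \tag{9}$$

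- If (a) fails, then $u,v$ are siblings. Take $T=1$.
- If (b) fails, we may assume by symmetry that some $j\in\mathrm{pa}(v)$ lies outside $A\cup B$. The set $\{u,v,j\}$ is connected in the trek graph. Take its relay from Lemma 14 and append the slice $\{u,v\}$, sending $u$ to $u$ and both $v,j$ to $v$. All earlier slices contain $j$.
- If (a) and (b) hold but (c) fails, we may assume that some $j\in\mathrm{pa}(v)$ lies in $A\subseteq\mathrm{sib}(u)$. By (a), $j\ne u$. Take $S_1=\{u,j\}\subseteq A$ and $S_2=\{u,v\}$, sending $u$ to $u$ and $j$ to $v$.

Give both vertices of the last slice the weight $1$. Then $\psi_t=\pi$ for $t<T$, and $\psi_T=\pi_{\mathcal V\setminus\{u,v\}}$.

*Step 2: two marginals.* Choose $k>\max(TD,\,M\|\pi\|_\infty)$ and apply Lemma 15 to $4k$ copies of this relay. Put
$$\delta=\eta\varepsilon^{e_T},\qquad J(x_u,x_v)=\sum_{m=1}^{4k}c_{u,T,m}(x_u)\,c_{v,T,m}(x_v).$$
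The wires are orthonormal, so $J$ has exactly $4k$ nonzero singular values, all equal to one.

Take the marginal of (8) on $A\cup B$, and consider the term $\pi\sum_mW_{t,m}$ for $t<T$. If $S_t\not\subseteq A\cup B$, a wire is integrated out and the marginal is zero. If $S_t\subseteq A$, the marginal is $\pi_{A\cup B}$ times a function of $x_A$, so it has rank at most $D$. The case $S_t\subseteq B$ is symmetric. By (9),
$$p_{A\cup B}=R+\delta\,\pi_{(A\cup B)\setminus\{u,v\}}\,J+O(\eta^2),\qquad p_{\{u,v\}}=R'+\delta J+O(\eta^2),$$
where $R$ and its marginal $R'$ have rank at most $TD<k$.

*Step 3: violation of (2).* The kernel $\pi_{(A\cup B)\setminus\{u,v\}}J$ is the tensor product of $J$ with an operator of norm at most $\|\pi\|_\infty$. By (4) and (6),
$$s_k(A;B)\le\delta\|\pi\|_\infty+O(\eta^2),\qquad s_{3k}(u;v)\ge\delta-O(\eta^2).$$
We have $M\|\pi\|_\infty/k<1$, and $\delta$ is linear in $\eta$. So for each small $\varepsilon$, inequality (2) fails for all sufficiently small $\eta$. These models come arbitrarily close to $K^0$. ■

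**Proof of Corollary 4** If $u,v$ are unrelated, then $\mathrm{An}(u)$ and $\mathrm{An}(v)$ are disjoint and evolve as independent autonomous chains. By uniqueness, their joint stationary law is a product. Hence $p_{\{u,v\}}$ has rank one, and every pair screens $(u,v)$ at every level.

For related vertices, necessity in part 1 is given by (a) and (b). Sufficiency is soundness, applied to $(\mathrm{pa}(u),\,S\setminus\mathrm{pa}(u))$.

Cousins cannot satisfy $\mathrm{pa}(u)\cup\mathrm{pa}(v)=\{u,v\}$, since each would then be its own only ancestor. This gives part 2. Part 3 is soundness together with (c).

Part 2 determines the related pairs and the sibling pairs from $p_K$. Part 3 then determines the parents of cousins. If $\max_v\|K_v\|_2^2\le M$, soundness holds at level $M$ and the same argument applies at that level. ■

**Proof of Corollary 5** From $N$ snapshots form the histogram $\hat p$ with bin width of order $N^{-1/(n+2)}$. Since $p_K$ is Lipschitz, the usual bias–variance bound gives $\mathbb E\|\hat p-p_K\|_2^2=O(N^{-2/(n+2)})$. Marginalization does not increase $L^2$ norms. By (4), every singular value $\hat s_k$ computed from $\hat p$ is within $\|\hat p-p_K\|_2$ of the true one.

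Declare that $(A,B)$ screens $(u,v)$ at level $M$ if
$$\hat s_{3k}(u;v)\le (M/k)\,\hat s_k(A;B)+1/\log N\qquad\text{for all }k.$$
This is a finite check, because $\hat p$ has finite rank. If (2) holds, it is accepted once $(1+M)\|\hat p-p_K\|_2\le1/\log N$. If (2) fails, it fails at some fixed $k$ by a positive margin, and it is rejected with probability tending to one. There are finitely many decisions. Apply Corollary 4 to them, for $K\in\mathcal O_{\mathcal G,M}$. ■

## Appendix D. Proofs for Section 4

### D.1. The lagged law

**Proof of Lemma 9** The sets $A,B,C$ are pairwise disjoint. Fix monomials $\chi,g$, an integer $M$ and a rational $\theta>0$. Let $\mathcal Z$ be the set of $K\in\Theta_{\mathcal G}$ for which some transition densities $K'_u,K'_v,K'_w$, of $L^2$ norm at most $M$, satisfy (3) and $|\Delta|\ge\theta$. There are countably many such sets, so it suffices to prove that $\mathcal Z$ is closed and has empty interior.

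*Step 1: $\mathcal Z$ is closed.* Let $K^i\in\mathcal Z$ converge to $K$. Along a subsequence, the three competing densities converge weakly in $L^2$. The limits are transition densities of norm at most $M$. The three factors in (3) have disjoint sets of arguments, so their product also converges weakly. Since $p_{K^i}\to p_K$ uniformly, both (3) and $|\Delta|\ge\theta$ pass to the limit.

Now fix a polynomial model $K^0$ with snapshot $\pi$. We find models outside $\mathcal Z$ arbitrarily close to it.

By (3) and stationarity, $\int pK'_vg=\int pK_vg$. Hence adding a constant to $\chi$ does not change $\Delta$. We may therefore assume that
$$\gamma(x_B):=\int\pi_{\{u\}\cup B}(x_u,x_B)\,\chi(x_u)\,dx_u\qquad\text{satisfies}\qquad\int\gamma=1.$$

*Step 2: choice of a relay.* Since $u,w$ are related and all self-loops are present, there are directed walks of equal length
$$a_0\to\cdots\to a_T=u,\qquad b_0\to\cdots\to b_T=w,\qquad a_0=b_0 .$$
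These form a space-time trek in the sense of Drazkowski (2026). Choose $T$ minimal. Then $T\ge2$, because $u,w$ are not siblings, and $a_t\ne b_t$ for $t\ge1$. Put
$$S_t=\{a_t,b_t\}\quad(1\le t\le T-2),\qquad S_{T-1}=A\cup C,\qquad S_T=\{u,w\}.$$
The maps follow the two walks, except that the last one sends $A$ to $u$ and $C$ to $w$.

This is a relay. Indeed, $A\subseteq\mathrm{sib}(u)$ and $C\subseteq\mathrm{sib}(w)$ are each connected by the sibling relation, and they contain $a_{T-1}$ and $b_{T-1}$ respectively. Moreover $a_1,b_1$ are siblings, so $S_1$ has one component, also when $T=2$.

By minimality of $T$,

$$\text{each }S_t\text{ with }t\le T-2\text{ is disjoint from }A\text{ or from }C. \tag{10}$$

Otherwise one more step would reach $u$ and $w$ by walks of length $t+1<T$.

In slice $T-1$ give $u$ the weight $(K^0_u\chi)(x_A)$. Use the weight $1$ everywhere else in the last two slices. From (7) and the stationarity of $\pi$ we obtain:

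- $\psi_t=\pi$ for $t\le T-2$.
- $\psi_{T-1}(y)=\int\pi(y)\chi(y_u)\,dy_{A\cup C}$. It does not depend on $y_{A\cup C}$, and its marginal on $B$ is $\gamma$.
- $\psi_T$ does not depend on $y_u,y_w$. It satisfies $\int\psi_T=1$ and $\int\psi_T(y)g(y_v)\,dy=\beta$, where $\beta:=\int\gamma\,K^0_vg$.

Put $H=\|g\|_\infty(1+\|\gamma\|_1)$. Choose $k>TD$ with $M^2H\|\psi_T\|_\infty/k<\theta/4$. Let $K=K^{\varepsilon,\eta}$ be given by Lemma 15 for $4k$ copies of the relay. As before, put $\delta=\eta\varepsilon^{e_T}$ and $J=\sum_mW_{T,m}$.

*Step 3: two operators.* Let $K'_u,K'_v,K'_w$ have norm at most $M$ and satisfy (3). Set
$$\beta'=\int\gamma\,K'_vg,\qquad h=K'_vg-\beta'.$$
Then $\int\gamma h=0$, and both $|h|$ and $|g-\beta'|$ are at most $H$. Define
$$Q(x_A,x_C)=\int p(x)\,h(x_B)\,dx_{\mathcal V\setminus(A\cup C)},$$
$$\widetilde Q(y_u,y_w)=\int p(y)\,(g(y_v)-\beta')\,dy_{\mathcal V\setminus\{u,w\}}.$$
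By (3),
$$\widetilde Q(y_u,y_w)=\iint K'_u(y_u\mid x_A)\,Q(x_A,x_C)\,K'_w(y_w\mid x_C)\,dx_A\,dx_C .$$
Thus (5) gives

$$s_{3k}(\widetilde Q)\le (M^2/k)\,s_k(Q). \tag{11}$$

*Step 4: expansion.* Insert (8) into both definitions and treat the slices in turn.

- The term $\pi$ and each slice $t\le T-2$ contribute rank at most $D$ to each operator. By (10), the contribution is a polynomial of degree at most that of $\pi$ in one of the two arguments.
- Slice $T-1$ contributes nothing to $Q$, because $\int\gamma h=0$.
- Slice $T-1$ contributes nothing to $\widetilde Q$ either. As $u,w$ are cousins, $A\cup C$ contains a third vertex. That vertex is not $v$, and its wire integrates to zero.
- Slice $T$ contributes $\delta(\beta-\beta')J$ to $\widetilde Q$. To $Q$ it contributes the tensor product of $\delta J$ with a kernel bounded by $H\|\psi_T\|_\infty$.

By (4) and (6),
$$s_{3k}(\widetilde Q)\ge\delta|\beta-\beta'|-O(\eta^2),\qquad s_k(Q)\le\delta H\|\psi_T\|_\infty+O(\eta^2).$$
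The remainders are uniform over the competitors, since $H$ does not depend on them. With (11), for fixed $\varepsilon$,
$$|\beta-\beta'|\le\theta/4+O(\eta).$$

*Step 5: conclusion.* We have $\beta'-\beta=\int\pi(x)\chi(x_u)(K'_vg-K^0_vg)\,dx$. Therefore
$$|\Delta-(\beta'-\beta)|\le\|\chi\|_\infty\|g\|_\infty\big(2\|p-\pi\|_\infty+\|K_v-K^0_v\|_\infty\big).$$
The right side tends to zero with $(\varepsilon,\eta)$. Choosing first $\varepsilon$ and then $\eta$ small gives $|\Delta|<\theta$ for every competitor. Hence $K\notin\mathcal Z$. ■

### D.2. Injectivity

**Proof of Lemma 10** In each part we fix a polynomial $\varphi$ with rational coefficients and a rational $\theta>0$. We show that $\varphi$ can be approximated within $\theta$ on an open dense set of models, and then intersect these countably many sets.

*Part 1.* The set of $K$ such that $\|K_ug-\varphi\|_\infty<\theta$ for some polynomial $g$ is open. Given a polynomial model $K^0$, choose a polynomial $c$ of unit $L^2$ norm that is orthogonal to the constants and to all functions $K^0_u(\cdot\mid x)$. Replace $K^0_u$ by $K_u=K^0_u+\varepsilon c(y)\varphi(x)$. Then $K_u(c/\varepsilon)=\varphi$, which proves density.

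*Part 2.* For $\chi\in L^2[0,1]$ put
$$(E_K\chi)(x_U)=\int (p_K)_{\{u\}\cup U}(x_u,x_U)\,\chi(x_u)\,dx_u .$$
A function $h$ as in the statement is orthogonal to the range of $E_K$, so it suffices to show that this range is typically dense. The set of $K$ such that $\|E_K\chi-\varphi\|_2<\theta$ for some $\chi$ is open by Lemma 11.

To prove density, fix a polynomial model $K^0$, and let $d$ bound the degrees of $\pi$ and $\varphi$. Let $\ell_0=1,\ell_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. For $\alpha\in\{0,\dots,d\}^U$ with support $Z$, put
$$\ell_\alpha=\prod_{z\in Z}\ell_{\alpha_z}(x_z),\qquad\varphi_\alpha=\ell_\alpha\,\pi_{U\setminus Z}.$$
Since $\pi_{U\setminus Z}$ integrates to one, $\varphi_\alpha$ equals $\ell_\alpha$ plus a combination of functions $\ell_{\alpha'}$ whose index has strictly larger support. By triangularity, the $\varphi_\alpha$ span the polynomials of degree at most $d$ in $x_U$.

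For each $\alpha$, the set $\{u\}\cup Z$ is connected in the trek graph. Take its relay from Lemma 14. In the last slice make the vertices $z\in Z$ silent, with weights $\ell_{\alpha_z}(y_z)$. Then (7) gives $\psi_{T,\alpha}=\ell_\alpha\,\pi_{\mathcal V\setminus Z}$, where $T$ is the length of that relay.

Apply Lemma 15 to all these relays at once, and let $K=K^{\varepsilon,\eta}$. By property 2 of that lemma, integrating (8) against $c_{u,T,\alpha}(x_u)$ removes every explicit term except the last one of relay $\alpha$. Hence
$$E_K\big(c_{u,T,\alpha}/(\eta\varepsilon^{e_{T,\alpha}})\big)=\varphi_\alpha+O(\eta).$$
For small $\eta$, a linear combination of these functions is within $\theta$ of $\varphi$. ■

### D.3. Main theorem and corollary

**Proof of Theorem 7** Let $\mathcal R_{\mathcal G}$ be the intersection of $\mathcal O_{\mathcal G}$ with the residual sets of Lemma 10 and of Lemma 9, the latter for all admissible triples.

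*Part 1.* If $u,v$ are not siblings in $\mathcal G'$, then $(\mathrm{pa}'(u),\mathrm{pa}'(v))$ screens $(u,v)$ by soundness. By Theorem 3(a), they are not siblings in $\mathcal G$.

Suppose now that the sibling relations agree and that $u,v$ are cousins in $\mathcal G$. The same pair screens $(u,v)$, and it satisfies $\mathrm{pa}'(u)\subseteq\mathrm{sib}(u)$ and $\mathrm{pa}'(v)\subseteq\mathrm{sib}(v)$. Theorem 3(c) gives $\mathrm{pa}(v)\subseteq\mathrm{pa}'(v)$.

*Part 2.* The vertex $v$ is its own parent, so it is a cousin of $u$. Thus $u,v,w$ all have cousins, and their parent sets are the same in both graphs. Since $K'$ explains $p_K$, equation (3) holds.

For a polynomial $g$ put $h=K'_vg-K_vg$. Lemma 9 gives $\mathbb E[h(X)\mid X_u]=0$. The function $h$ depends only on the parents of $v$, which are related to $u$ and distinct from it. Lemma 10(2) gives $h=0$. As $g$ is arbitrary, $K'_v=K_v$.

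*Part 3.* Suppose that $K'_z=K_z$ for all $z$ in a set $I$, and let $v\notin I$. Again put $h=K'_vg-K_vg$. For polynomials $g_z$, compute $\mathbb E[g(X_v)\prod_{z\in I}g_z(X_z)]$ from stationarity under each of the two models, and subtract:
$$\int p_K\,h\prod_{z\in I}K_zg_z\,dx=0 .$$
By Lemma 10(1), these products approximate every monomial in $x_{\mathrm{pa}(I)}$ uniformly. Therefore

$$\mathbb E[h(X)\mid X_{\mathrm{pa}(I)}]=0. \tag{12}$$

In a rooted graph all vertices are related. Take $I=\{j\}$ in (12), condition on $X_j$, and apply Lemma 10(2). This gives the implication

$$K'_j=K_j\ \text{ and }\ j\notin\mathrm{pa}(v)\cup\mathrm{pa}'(v)\quad\Longrightarrow\quad K'_v=K_v. \tag{13}$$

Part 2, applied to three pairwise cousins, gives a vertex $j$ with $K'_j=K_j$. Let $u,v$ be any two cousins. Their parent sets are the same in both graphs and are disjoint. So one of them, say $\mathrm{pa}(u)$, omits $j$. By (13), $K'_u=K_u$. Since $u\notin\mathrm{pa}(v)$, a second use of (13) gives $K'_v=K_v$.

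The mechanisms therefore agree on the set $I$ of all vertices that have a cousin. Since $\mathcal G$ is wide, $\mathrm{pa}(I)=\mathcal V$. For each remaining vertex, (12) now reads $h=0$, so its mechanisms agree as well. ■

**Proof of Corollary 8** The rule of Corollary 4 uses only the snapshot law, and it applies to both models. So the same vertices have cousins in the two graphs, and these vertices have the same parents. Theorem 7(3) gives $K'_v=K_v$ for all $v$. By Lemma 10(1), $K_v$ depends on every coordinate in $\mathrm{pa}(v)$, and $K'_v$ on every coordinate in $\mathrm{pa}'(v)$. Hence $\mathrm{pa}'(v)=\mathrm{pa}(v)$ for all $v$. ■
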